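\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumerate,booktabs,natbib}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Ecc}{\mathrm{E}_{\mathrm{cc}}}
\newcommand{\Pcc}{P_{\mathrm{cc}}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
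\newcommand{\bI}{\mathbf{I}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bDelta}{\bm{\Delta}}
\newcommand{\bSigma}{\bm{\Sigma}}
\newcommand{\bOmega}{\bm{\Omega}}
\newcommand{\bPsi}{\bm{\Psi}}
\newcommand{\bPhi}{\bm{\Phi}}
\newcommand{\bGamma}{\bm{\Gamma}}
\newcommand{\bUps}{\bm{\Upsilon}}
\newcommand{\bLambda}{\bm{\Lambda}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\bvt}{\bm{\vartheta}}
\newcommand{\brho}{\bm{\rho}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\bkappa}{\bm{\kappa}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\beps}{\bm{\varepsilon}}

\title{\bf Calibrating the Prevalence with Many Weak Moments: Minimax Causal and Mediation Analysis in Case-Control Studies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

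\begin{abstract}
When the outcome prevalence is unknown, causal and mediation effects can be recovered by calibrating a case-control sample to population means of covariates. \citet{islam} proved joint asymptotic normality for this approach with a fixed number $q$ of means, a fixed nonzero case-control contrast, a fixed prevalence, and logistic exposure and mediator models. We remove these four restrictions. Let $\gamma^2$ be the squared contrast in units of sampling noise. We construct estimators of the prevalence and of the total, direct, indirect and interaction effects that are jointly asymptotically normal as soon as $\gamma^2/\sqrt q\to\infty$, whereas the original estimator generally needs $\gamma^2/q^2\to\infty$. The result allows $q=o(n/\log^2n)$, arbitrarily rare outcomes and nonparametric nuisance functions. The threshold $\sqrt q$ is necessary. The variance is asymptotically minimax, including its constant, for the prevalence and, under weak calibration, for every effect that is sensitive to the prevalence. For a fixed population it equals the semiparametric efficiency bound. We also give confidence sets that need no relevance condition, and the minimax rate for the prevalence in every dimension.
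\end{abstract}

\section{Introduction}\label{sec:intro}

In a case-control study the investigator decides how many cases to recruit. This leaves conditional odds ratios intact \citep{prentice}, but marginal risk ratios and their mediation components depend on how common the outcome is in the source population. If that prevalence is supplied, cases and controls can be reweighted to represent the population \citep{vdl}. If it is not, the usual remedy is a rare-outcome approximation; \citet{liu} and \citet{sui} study efficient estimators of this kind.

A third route uses published summaries of covariates. A population mean lies between the case mean and the control mean, at a position determined by the prevalence. \citet{shi} used this fact to estimate the intercept of a logistic disease model, and \citet{quan} did so with individual external records. \citet{islam} built on the same fact a three-stage procedure, 3S-MC, for the total effect and its three-way decomposition \citep{vanderweele}. Their main inferential result, Theorem~3, gives the joint normal limit of all stages. It assumes correct logistic models for the exposure and the mediator, and it holds the prevalence, the calibration functions and their nonzero case-control contrast fixed as the sample grows.

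These conditions exclude the situations in which calibration is hardest. The outcome may be rarer than the standard error of its estimated prevalence. A single covariate may separate cases from controls only slightly, so that one would like to use many: finely tabulated marginal distributions, for example, or allele frequencies. Adding moments, however, pulls 3S-MC towards the case fraction of the sample, which is the value that calibration was meant to correct.

The same difficulty arises with many weak instruments \citep{bekker,chao}, and we borrow several ideas from that literature. They are the deletion of own-observation terms \citep{angrist,hausman,ye}, the orthogonalized score of \citet{kleibergen}, and the variance formula of \citet{newey}; see also \citet{wang} for models with nuisance functions. The threshold $\sqrt q$ appears for linear instrumental variables in \citet{chao} and \citet{mikusheva}, and optimality results under homoscedasticity are given by \citet{chioda} and \citet{kolesar}. These results do not settle the present problem. The analyses that allow nearly as many instruments as observations use errors that have mean zero given the instruments. Here the role of the error is played by the design weight, which is positive and only uncorrelated with the centred calibration functions. The normal limit of \citet{newey} covers such unconditional moments but requires $q^3/n\to0$, and cases and controls need not have equal covariance matrices.

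This article determines how weak and how numerous the moments may be, and what precision is then possible. Theorem~\ref{thm:main} gives joint normality of a debiased three-stage estimator whenever the calibration strength $\gamma^2$ dominates $\sqrt q$. It allows $q$ to be nearly as large as $n$, places no restriction on the prevalence, and uses no parametric model. Theorem~\ref{thm:robust} gives valid confidence sets at any strength, including zero. Theorem~\ref{thm:lower} shows that neither the threshold nor the constant in the variance can be improved, for unequal covariance matrices and noisy external moments.

Section~\ref{sec:ident} describes the setting and defines the calibration strength. Section~\ref{sec:est} constructs the estimators and states the upper and lower bounds, and Section~\ref{sec:disc} discusses their scope. All proofs are in the Supplementary Materials at the end of the article.

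\section{Setting, Estimands and Identification}\label{sec:ident}

\subsection{Case-control sampling and external moments}

An individual has data $O=(\bX,\bX^\dagger,A,M,Y)$. The exposure $A$, mediator $M$ and outcome $Y$ are binary, $\bX$ contains the confounders, and $\bX^\dagger$ contains any further variables used only for calibration. We write $P$ and $\E$ for the source population, $\E_y$, $\Var_y$ and $\Cov_y$ for moments given $Y=y$, and $\pi=P(Y=1)\in(0,1)$. The calibration functions are $\bh=\bh(\bX,\bX^\dagger)\in\mathbb R^q$, with
\[
\bt=\E\bh,\qquad \bmu_y=\E_y\bh,\qquad \bSigma_y=\Var_y\bh,\qquad \bDelta=\bmu_1-\bmu_0 .
\]

\noindent\textit{Assumption A1 (sampling).} We observe independent random samples of size $n_y$ from $P(\cdot\mid Y=y)$, $y=0,1$.

\noindent\textit{Assumption A2 (external moments).} We observe $\hat\bt$, independent of these samples, with mean $\bt$ and known covariance matrix $\bV_t$, possibly zero.

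Put $n=n_1+n_0$, $\lambda_y=n_y/n$, $\lambda=\lambda_1$ and $\Pcc=\sum_y\lambda_yP(\cdot\mid Y=y)$, with expectation $\Ecc$. The population, $\bh$ and $q$ may all change with $n$. Limits hold along every sequence that satisfies the stated assumptions with a fixed constant $K$, and are uniform in this sense.

\noindent\textit{Assumption B1 (comparable strata).} $\min_y\lambda_y\ge1/K$, the matrix $\bSigma_0$ is positive definite, $\bSigma_0/K\preceq\bSigma_1\preceq K\bSigma_0$, $n\bV_t\preceq K\bSigma_0$ and $\bDelta^\top\bSigma_0^{-1}\bDelta\le K$.

\noindent\textit{Assumption B2 (tails and dimension).} The error $\hat\bt-\bt$ is the average of $N\ge n/K$ independent copies of a centred vector $\mathbf e$. Let $\bxi$ denote $\bSigma_0^{-1/2}(\bh-\bmu_y)$ in stratum $y$, or $(n/N)^{1/2}\bSigma_0^{-1/2}\mathbf e$. In all three cases,
\[
\E\|\bxi\|^4\le Kq^2,\qquad \sup_{\|\mathbf u\|=1}\E(\mathbf u^\top\bxi)^4=o(n).
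\]
In the two strata, independent copies satisfy $\E\max_{i\le n}\|\bxi_i\|^2=o(n/\log^2n)$.

Known and normally distributed $\hat\bt$ are both covered. For a fixed distribution, Assumption B2 asks for finite fourth moments. For growing $q$ it holds, with a suitable constant, when $q=o(n/\log^2n)$ and $\bxi$ is either normal or bounded in norm by a multiple of $\sqrt q$. The latter is the case for bounded $h_k$ when the eigenvalues of $\bSigma_0$ are bounded away from zero. Neither assumption bounds $\pi$ or $\bDelta$ away from zero.

\subsection{Causal estimands}

Let $\nu(a,a^\ast)=\E[Y\{a,M(a^\ast)\}]$. The total, pure direct and pure indirect effects are $\nu(1,1)/\nu(0,0)$, $\nu(1,0)/\nu(0,0)$ and $\nu(0,1)/\nu(0,0)$. The mediated interaction is the first divided by the product of the other two. Throughout we make Assumptions C1 to C3 of \citet{islam}. These are consistency, positivity, and the conditions $Y(a,m)\indep A\mid\bX$, $Y(a,m)\indep M\mid A,\bX$, $M(a^\ast)\indep A\mid\bX$ and $Y(a,m)\indep M(a^\ast)\mid\bX$. They give the mediation formula \citep{imai}
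\[
\nu(a,a^\ast)=\E\sum_mP(Y=1\mid A=a,M=m,\bX)\,P(M=m\mid A=a^\ast,\bX).
\]

We need a version of this formula that remains stable as $\pi\to0$. Let $p(\bX)$ be the vector of the eight probabilities $p_{yam}(\bX)=\Pcc(Y=y,A=a,M=m\mid\bX)$. For a working prevalence $s\in[0,1]$, set
\begin{equation}\label{eq:F}
d_{am}=\frac{s\,p_{1am}}{\lambda}+\frac{(1-s)p_{0am}}{1-\lambda},\qquad
F_{a,a^\ast}(p,s)=\frac{d_{++}}{\lambda}\sum_m\frac{p_{1am}}{d_{am}}\,\frac{d_{a^\ast m}}{d_{a^\ast+}},
\end{equation}
where $+$ denotes summation over an index. Collect the four functions in $\mathbf F$ and let $\brho(s)=\Ecc\mathbf F\{p(\bX),s\}$. The density of $P$ with respect to $\Pcc$ is the design weight $\omega$, equal to $\pi/\lambda$ for cases and $(1-\pi)/(1-\lambda)$ for controls. Substituting it in the mediation formula gives $\nu(a,a^\ast)=\pi\rho_{a,a^\ast}(\pi)$. The factor $\pi$ cancels in every effect, so each log effect is $\mathbf l^\top\log\brho(\pi)$ for a fixed contrast $\mathbf l$. Our parameter is $\btheta=\{\pi,\brho(\pi)^\top\}^\top$.

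\subsection{How much information do the moments carry?}

With $\hat\bmu_y$ the sample means and $\hat\bDelta=\hat\bmu_1-\hat\bmu_0$, the moment function
\[
\hat\bg(s)=s\hat\bmu_1+(1-s)\hat\bmu_0-\hat\bt
\]
has mean $(s-\pi)\bDelta$. Write $\bS_y=\bSigma_y/n_y$ and
\begin{align*}
\bOmega(s)&=s^2\bS_1+(1-s)^2\bS_0+\bV_t, & \bC(s)&=s\bS_1-(1-s)\bS_0,\\
\bD&=\bS_1+\bS_0, & \bPsi(s)&=\bD-\bC(s)\bOmega(s)^{-1}\bC(s).
\end{align*}
These are the variance of $\hat\bg(s)$, its covariance with $\hat\bDelta$, the variance of $\hat\bDelta$, and the variance of $\hat\bDelta$ after regression on $\hat\bg(s)$. We omit the argument when $s=\pi$. Define
\begin{equation}\label{eq:sigma}
\gamma^2=\bDelta^\top\bOmega^{-1}\bDelta,\qquad v^2=\gamma^2+\tr(\bOmega^{-1}\bPsi),\qquad \sigma^2=\frac{v^2}{\gamma^4},
\end{equation}
with $\sigma=\infty$ if $\gamma=0$. We call $\gamma^2$ the calibration strength. Under Assumption B1, $\gamma^2\asymp n\delta^2$ with $\delta^2=\bDelta^\top\bSigma_0^{-1}\bDelta$, and $\sigma^2\asymp\gamma^{-2}+q\gamma^{-4}$. Thus $\sigma\to0$ if and only if $\gamma^2/\sqrt q\to\infty$. For example, when $\bSigma_1=\bSigma_0$ and $\bV_t=\mathbf 0$,
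\begin{equation}\label{eq:example}
\sigma^2=\frac{1}{\delta^2}\left\{\frac{\pi^2}{n_1}+\frac{(1-\pi)^2}{n_0}\right\}+\frac{q}{n_1n_0\delta^4}.
\end{equation}
The first term is the variance found by \citet{islam}. The second is the cost of learning the direction of $\bDelta$. The original estimator also has a bias, even if it is given the optimal weight matrix.

\begin{proposition}\label{prop:mc}
Let $\hat\pi_{\mathrm{MC}}$ minimize $\hat\bg(s)^\top\bOmega^{-1}\hat\bg(s)$ over $s\in\mathbb R$. Under Assumptions A1, A2, B1 and B2,
\[
\hat\pi_{\mathrm{MC}}-\pi=-\frac{\tr(\bOmega^{-1}\bC)+O_p(v)}{\gamma^2+\tr(\bOmega^{-1}\bD)+O_p(v)}.
\]
\end{proposition}

Suppose that $q\to\infty$ and $|\tr(\bOmega^{-1}\bC)|\asymp q$. Then $\hat\pi_{\mathrm{MC}}$ is inconsistent when $\gamma^2=O(q)$, and its error is of larger order than $\sigma$ throughout $\sqrt q\ll\gamma^2\ll q^2$. In the example (\ref{eq:example}), the trace condition holds whenever $\pi$ stays away from $\lambda$, and
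\[
\hat\pi_{\mathrm{MC}}=\pi+(\lambda-\pi)\frac{q}{q+n_1n_0\delta^2/n}+o_p(1).
\]

\section{Estimation and Inference}\label{sec:est}

\subsection{Overview}

We retain the three stages and call the procedure debiased calibration, 3S-DC. Stage 1 removes from the moment equation the products of each observation with itself. Stage 2 applies design weights through (\ref{eq:F}). Stage 3 estimates $\brho$ by its influence function and then adjusts for the observed imbalance in the moments.

Two pilot samples are set aside, each with $\lceil n_y/\log n\rceil$ individuals from stratum $y$. The first gives an estimate $\hat p$ of $p$. The second gives sample covariances, marked by a tilde. In the definition and analysis of the estimators, $n_y$ counts the remaining main sample; this changes $\gamma^2$ and $\sigma^2$ only by factors $1+o(1)$. Replacing $\bSigma_y$ by its pilot estimate defines $\tilde\bOmega,\tilde\bC,\tilde\bPsi$. Replacing it by its unbiased main-sample estimate defines $\hat\bS_y,\hat\bOmega,\hat\bC,\hat\bD$. All sample means, including $\hat\E_y$ in stratum $y$, refer to the main sample.

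\subsection{Stage 1: two estimators of the prevalence}

\paragraph{A jackknife estimator.} For a symmetric matrix $\bW$, let
\[
U_0(s;\bW)=\hat\bDelta^\top\bW\hat\bg(s)-\tr\{\bW\hat\bC(s)\},\qquad
\hat\gamma^2(\bW)=\hat\bDelta^\top\bW\hat\bDelta-\tr(\bW\hat\bD).
\]
The function $U_0$ is affine in $s$ with slope $\hat\gamma^2(\bW)$. Let $\check\pi_{\bW}$ be its root, projected onto $[0,1]$, and take $\check\pi_{\bW}=0$ if the slope is not positive.

\begin{proposition}\label{prop:rate}
Suppose that Assumptions A1, A2 and B1 hold, that $n_1,n_0\ge2$, and that $\bW$ is nonrandom with $\bSigma_0^{-1}/K\preceq c\bW\preceq K\bSigma_0^{-1}$ for some $c>0$. Then, for every $q$,
\[
\E|\check\pi_{\bW}-\pi|\le C\min(1,\sigma),
\]
where $C$ depends only on $K$.
\end{proposition}

Only second moments are needed here, and $q$ may exceed $n$. If $\bSigma_0$ has a bounded condition number and $\delta$ is bounded away from zero, the identity matrix gives a consistent estimator for all $q=o(n^2)$.

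\paragraph{An optimal update.} Let $\bW(s)=\tilde\bOmega(s)^{-1}$, $\bB(s)=\bW(s)\tilde\bC(s)\bW(s)$ and
\[
U(s)=U_0\{s;\bW(s)\}-\hat\bg(s)^\top\bB(s)\hat\bg(s)+\tr\{\bB(s)\hat\bOmega(s)\}.
\]
The added terms remove the part of $\hat\bDelta$ that is correlated with $\hat\bg(s)$. Because the weights come from the pilot sample, $U(\pi)$ has conditional mean exactly zero, however poorly the weights are estimated. Starting from $\check\pi=\check\pi_{\bW(1/2)}$, put $\hat\gamma^2=\hat\gamma^2\{\bW(\check\pi)\}$ and
\begin{equation}\label{eq:pihat}
\hat\pi=\check\pi-\frac{U(\check\pi)}{\hat\gamma^2},\qquad
\hat\sigma^2=\frac{\hat\gamma^2+\tr\{\bW(\check\pi)\tilde\bPsi(\check\pi)\}}{\hat\gamma^4}.
\end{equation}
We do not project $\hat\pi$, since projection would destroy normality when $\pi=O(\sigma)$. Reported estimates and intervals can be truncated to $[0,1]$ afterwards.

\subsection{Stages 2 and 3: estimators of the effects}

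\noindent\textit{Assumption B3 (overlap).} Almost surely, all entries of $p(\bX)$ are at least $1/K$, and $\hat p(\bX)$ is a probability vector with entries at least $1/(2K)$.

This is a condition on the sampled distribution, so it does not restrict the prevalence. Write $\|\hat p-p\|^2=\Ecc\|\hat p(\bX)-p(\bX)\|^2$, with $\hat p$ held fixed. Define
\[
\hat\bphi(O;s)=\frac{\partial\mathbf F}{\partial p_{YAM}}\{\hat p(\bX),s\},\qquad
\hat\brho(s)=\sum_y\lambda_y\hat\E_y\hat\bphi(O;s).
\]
This is the one-step estimator for the mediation formula \citep{tchetgen}, written for the case-control distribution and computed with sample splitting \citep{chernozhukov}. Let $\bphi$ be the same derivative at $p$ and $\pi$, and let $\bPhi_n=\sum_y\lambda_y(\hat\E_y-\E_y)\bphi$. Its covariance with $\hat\bg(\pi)$ is
\[
\bGamma=n^{-1}\{\pi\Cov_1(\bh,\bphi)+(1-\pi)\Cov_0(\bh,\bphi)\}.
\]
We set
\[
\bb=\bOmega^{-1}\bGamma,\qquad
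\bUps=n^{-1}\sum_y\lambda_y\Var_y\bphi-\bGamma^\top\bOmega^{-1}\bGamma,\qquad
\bkappa=\brho'(\pi)-\bb^\top\bDelta .
\]
Let $\tilde\bGamma(s)$, $\tilde\bb(s)$ and $\tilde\bUps(s)$ be their analogues, with $s$ in place of $\pi$, $\hat\bphi(\cdot;s)$ in place of $\bphi$, and covariances from the second pilot sample. The final estimator is $\hat\btheta=(\hat\pi,\hat\brho_{\mathrm{DC}}^\top)^\top$, where
\begin{equation}\label{eq:rhohat}
\hat\brho_{\mathrm{DC}}=\hat\brho(\check\pi)+\hat\brho'(\check\pi)(\hat\pi-\check\pi)-\tilde\bb(\check\pi)^\top\hat\bg(\hat\pi).
\end{equation}
The second term updates the prevalence without evaluating design weights outside $[0,1]$. The third is a regression adjustment of the kind used in data fusion \citep{hu}.

\subsection{Asymptotic properties and variance estimation}

Define
\begin{equation}\label{eq:V}
\bV=\sigma^2\begin{pmatrix}1\\\bkappa\end{pmatrix}\begin{pmatrix}1\\\bkappa\end{pmatrix}^{\!\top}+\begin{pmatrix}0&\mathbf 0\\\mathbf 0&\bUps\end{pmatrix},
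\end{equation}
and obtain $\hat\bV$ by substituting $\hat\sigma^2$, $\tilde\bUps(\check\pi)$ and $\hat\bkappa=\hat\brho'(\check\pi)-\tilde\bb(\check\pi)^\top\hat\bDelta$. The matrix $\bV/\sigma^2$ is bounded but need not converge. We therefore write $\mathbf Z_n\approx N(\mathbf 0,\bSigma_n)$ when the bounded Lipschitz distance between the two distributions tends to zero. Estimators may be defined arbitrarily when their formulas are undefined.

\begin{theorem}\label{thm:main}
Suppose that Assumptions A1, A2, B1 and B2 hold and that $\gamma^2/\sqrt q\to\infty$.
\begin{enumerate}[(i)]
\item $(\hat\pi-\pi)/\sigma\to N(0,1)$ in distribution, and $\hat\sigma/\sigma\to1$ in probability.
\item If also Assumption B3 holds and $\|\hat p-p\|^2=o_p(\sigma)$, then
\[
(\hat\btheta-\btheta)/\sigma\approx N(\mathbf 0,\bV/\sigma^2),\qquad \hat\bV-\bV=o_p(\sigma^2).
\]
In particular, with $\mathbf a=\diag\{\brho(\pi)\}^{-1}\mathbf l$, each log effect satisfies
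\[
\frac{\mathbf l^\top\log\hat\brho_{\mathrm{DC}}-\mathbf l^\top\log\brho(\pi)}{\sigma}\approx
N\left\{0,\ (\mathbf a^\top\bkappa)^2+\frac{\mathbf a^\top\bUps\mathbf a}{\sigma^2}\right\}.
\]
\end{enumerate}
\end{theorem}

Wald intervals are therefore valid for the prevalence, and for each effect whose variance in the last display is bounded away from zero. Since $\sigma\gtrsim n^{-1/2}$, the usual rate $\|\hat p-p\|=o_p(n^{-1/4})$ always suffices, and slower rates suffice under weak calibration. As an illustration, take $q\asymp n^{0.8}$ and $\delta^2\asymp n^{-0.4}$ in (\ref{eq:example}). The estimator $\hat\pi_{\mathrm{MC}}$ then converges to the case fraction, while $\hat\pi$ is centred at $\pi$ with standard error of order $n^{-0.2}$.

An analyst who trusts the logistic models can keep the original Stage 3, without Assumption B3. Let $\hat{\bm\nu}(s)$ be its inverse probability weighted estimator of the four risks $\bm\nu$ at working prevalence $s$. For a fixed distribution of $(\bX,A,M,Y)$, correct models and the usual M-estimation regularity give, for any $\hat s\to\pi$ in probability,
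\begin{equation}\label{eq:ipw}
\hat{\bm\nu}(\hat s)-\bm\nu=\sum_y\lambda_y(\hat\E_y-\E_y)\bphi^\circ+\bkappa^\circ(\hat s-\pi)+o_p(n^{-1/2}+|\hat s-\pi|)
\end{equation}
for some function $\bphi^\circ$ and vector $\bkappa^\circ$.

\begin{corollary}\label{cor:ipw}
Suppose that the conditions of Theorem~\ref{thm:main}(i) and expansion (\ref{eq:ipw}) hold, with $\E_y\|\bphi^\circ\|^4<\infty$. Let $\bV_{\mathrm{lin}}$ be the covariance matrix of the linear approximation to the errors in $(\pi,\bm\nu)$ obtained by substituting $-\bDelta^\top\bOmega^{-1}\hat\bg(\pi)/\gamma^2$ for $\hat s-\pi$. Then
\[
\frac1\sigma\begin{pmatrix}\hat\pi-\pi\\\hat{\bm\nu}(\hat\pi)-\bm\nu\end{pmatrix}\approx N(\mathbf 0,\bV^\circ/\sigma^2),\qquad
\bV^\circ=\bV_{\mathrm{lin}}+\frac{\tr(\bOmega^{-1}\bPsi)}{\gamma^4}\begin{pmatrix}1\\\bkappa^\circ\end{pmatrix}\begin{pmatrix}1\\\bkappa^\circ\end{pmatrix}^{\!\top}.
\]
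\end{corollary}

The matrix $\bV_{\mathrm{lin}}$ is the sandwich variance in Theorem~3 of \citet{islam}. After Stage 1 is debiased, their conclusion thus extends to the whole range $\gamma^2\gg\sqrt q$, with one additional term of rank one.

Confidence sets are available below this range as well. Following \citet{kleibergen}, let
\[
\hat\bT(s)=\hat\bDelta-\tilde\bC(s)\bW(s)\hat\bg(s),\qquad
Z_1(s)=\frac{U(s)}{\{\hat\bT(s)^\top\bW(s)\hat\bT(s)\}^{1/2}}.
\]
For an effect, put $\brho^\ast(s)=\hat\brho(s)-\tilde\bb(s)^\top\hat\bg(s)$, $\hat{\mathbf a}(s)=\diag\{\brho^\ast(s)\}^{-1}\mathbf l$ and
\[
Z_2(s,\psi)=\frac{\mathbf l^\top\log\brho^\ast(s)-\psi}{\{\hat{\mathbf a}(s)^\top\tilde\bUps(s)\hat{\mathbf a}(s)\}^{1/2}}.
\]

\begin{theorem}\label{thm:robust}
Under Assumptions A1, A2, B1 and B2, and for any $\bDelta$, $Z_1(\pi)\to N(0,1)$ in distribution. Suppose also that Assumption B3 holds, $\|\hat p-p\|=o_p(n^{-1/4})$ and $n\,\mathbf a^\top\bUps\mathbf a\ge1/K$. Then $\{Z_1(\pi),Z_2(\pi,\psi)\}\to N(\mathbf 0,\bI_2)$ at $\psi=\mathbf l^\top\log\brho(\pi)$.
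\end{theorem}

The set $\{(s,\psi):Z_1(s)^2+Z_2(s,\psi)^2\le\chi^2_{2,1-\alpha}\}$ thus has limiting coverage $1-\alpha$, and its projection is a conservative confidence set for the log effect. This covers $\bDelta=\mathbf 0$, where the prevalence is not identified. It also covers effects that are insensitive to the prevalence, for which the Wald limit in Theorem~\ref{thm:main} can be degenerate. The sets need not be connected.

\subsection{Lower bounds}

In this subsection $\hat\bt$ is normal. Fix sequences $n_y$, $q$, $\bSigma_y$ and $\bV_t$ satisfying the parts of Assumption B1 that do not involve $\bDelta$. Fix also case and control distributions of $(\bX,A,M)$ with $p_{yam}\ge1/K$, a prevalence $\pi_n\in(0,1/2]$ and a strength $\gamma_n^2>0$. Let $\sigma_n$ be given by (\ref{eq:sigma}) at $\pi_n$ and $\gamma_n$.

Let $\mathcal G_n(r)$ consist of the populations with these distributions and covariance matrices in which $\bh=\bX^\dagger$ is normal and independent of $(\bX,A,M)$ given $Y$, and
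\[
\pi_n\le\pi\le\pi_n+r,\qquad \gamma_n^2\le\gamma^2\le2\gamma_n^2 .
\]
On this class a log effect is a known function $\psi_n(\pi)=\mathbf l^\top\log\brho(\pi)$. Lower bounds for $\mathcal G_n(r)$ apply to every class that contains it. Infima below are over all estimators.

\begin{theorem}\label{thm:lower}
\begin{enumerate}[(i)]
\item There is $c>0$, depending only on $K$, such that for all $n$ and $q$, with $r=c\min(1,\sigma_n)$,
\[
\inf_{\bar\pi}\sup_{\mathcal G_n(r)}P(|\bar\pi-\pi|\ge r/2)\ge1/5 .
\]
\item If $\sigma_n\to0$, then for every bounded, continuous and nondecreasing $\ell:[0,\infty)\to[0,\infty)$,
\[
\lim_{H\to\infty}\liminf_{n\to\infty}\inf_{\bar\pi}\sup_{\mathcal G_n(H\sigma_n)}\E\,\ell(|\bar\pi-\pi|/\sigma_n)\ge\E\,\ell\{|N(0,1)|\}.
\]
\item If $|\psi_n'(\pi_n)|\ge1/K$, both bounds hold for estimators of $\psi_n(\pi)$, with the error divided by $|\psi_n'(\pi_n)|$ and with $r/4$ in place of $r/2$.
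\item Suppose instead that the population, $\bh$, $\lambda$ and $n\bV_t$ are fixed and that the conditions of Theorem~\ref{thm:main}(ii) hold. Then $\hat\btheta$ is regular, and $\lim n\bV$ is the semiparametric efficiency bound for $\btheta$ when the population is otherwise unrestricted.
\end{enumerate}
\end{theorem}

Part (i) shows that $\gamma^2/\sqrt q\to\infty$ is necessary for uniformly consistent estimation. With Proposition~\ref{prop:rate}, it identifies the minimax rate $\min(1,\gamma^{-1}+\sqrt q\,\gamma^{-2})$ in every dimension, when $\bSigma_0$ is known up to a bounded factor.

Part (ii) matches the constant. Enlarge $\mathcal G_n(H\sigma_n)$ by dropping normality and independence, while keeping Assumptions B1 and B2 uniformly. On the larger class $\sigma\le\{1+o(1)\}\sigma_n$, so $\hat\pi$ attains the bound by Theorem~\ref{thm:main}(i). If $\gamma_n^2=o(n)$, then $\bUps=o(\sigma^2)$ and $\bb^\top\bDelta\to\mathbf 0$, so under the conditions of Theorem~\ref{thm:main}(ii) the effect estimators attain the bound in part (iii). Table~\ref{tab:regimes} summarizes the comparison.

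\begin{table}[t]
\centering\small
\caption{Estimation of the prevalence as $q\to\infty$. The entries for 3S-MC assume $|\tr(\bOmega^{-1}\bC)|\asymp q$ and a known optimal weight matrix.}\label{tab:regimes}
\begin{tabular}{lll}
\toprule
Strength & 3S-MC & 3S-DC\\
\midrule
$\gamma^2=O(\sqrt q)$ & inconsistent & valid sets; uniform consistency impossible\\
$\sqrt q\ll\gamma^2=O(q)$ & inconsistent & normal, minimax variance $\sigma^2$\\
$q\ll\gamma^2\ll q^2$ & bias dominates & normal, minimax variance $\sigma^2\sim\gamma^{-2}$\\
$q^2\ll\gamma^2$ & variance $\gamma^{-2}$ & normal, minimax variance $\sigma^2\sim\gamma^{-2}$\\
\bottomrule
\end{tabular}
\end{table}

The derivative in part (iii) does not vanish for rare outcomes. Without confounders, put $a_y=\E_yA$ and $\bar a=\pi a_1+(1-\pi)a_0$. The derivative of the log total effect is then $-(a_1-a_0)/\{\bar a(1-\bar a)\}$, which has a nonzero limit as $\pi\to0$ whenever $a_1\ne a_0$. Rarity reduces the cost of an unknown prevalence only if one knows in advance that $\pi$ is at most of order $\sigma$.

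\section{Discussion}\label{sec:disc}

The relevance condition $\bDelta\neq\mathbf 0$ determines whether external moments identify the prevalence. The ratio $\gamma^2/\sqrt q$ determines whether they allow it to be estimated, and (\ref{eq:sigma}) gives the best attainable precision. The formula also guides the choice of moments. In the setting of (\ref{eq:example}), adding a moment can only reduce the first term, but it increases $q$ in the second. Covariates that are individually uninformative can therefore be useful together, while irrelevant ones have a cost that no estimator avoids in the worst case.

Some of our regularity conditions are stronger than those of the fixed-population analysis. We use fourth moments and nonsingular stratum covariances, treat $\bV_t$ as known, and take $\hat\bt$ to be an average. The nonparametric Stage 3 requires strict overlap. As in the original method, the external moments must describe the source population. The pilot samples are asymptotically negligible but will cost precision in small studies, and we have not evaluated the procedure numerically.

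The lower bounds concern models without further structure. Sparsity of $\bDelta$ could be exploited, and parametric restrictions on the population can themselves carry information about the prevalence \citep{ma}. We have not determined the minimax constant when $q$ is of order $n$ or larger and the covariance matrices are unknown. Extensions to matched and nested designs also remain open.

\section*{Supplementary Materials}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\subsection*{S1. Preliminary lemmas}

Constants in $\lesssim$ and $\asymp$ depend only on $K$, and matrix norms are operator norms. The estimators are invariant under invertible linear transformations of $\bh$, so we take $\bOmega(\pi)=\bI$. Assumption B1 then gives
\[
\bS_1\asymp\bS_0\asymp\bOmega(s)\asymp\bI\quad(0\le s\le1),\qquad \|\bV_t\|\lesssim1,\qquad \gamma=\|\bDelta\|\lesssim\sqrt n .
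\]
We also have $\bPsi\asymp\bI$. The upper bound follows from $\bPsi\preceq\bD$. For the lower bound, any vectors $\mathbf u,\mathbf w$ satisfy
\[
\Var\{\mathbf u^\top\hat\bDelta-\mathbf w^\top\hat\bg(\pi)\}\gtrsim\|\mathbf u-\pi\mathbf w\|^2+\|\mathbf u+(1-\pi)\mathbf w\|^2\ge\|\mathbf u\|^2,
\]
because $\mathbf u$ is a convex combination of the two vectors in the middle expression. Hence $v^2\asymp\gamma^2+q$ and $\sigma\gtrsim n^{-1/2}$. Assumption B2 implies $q=o(n/\log^2n)$.

Write $\bg=\hat\bg(\pi)$ and $\bT=\hat\bDelta-\bC\bg$. These vectors are uncorrelated, with means $\mathbf 0$ and $\bDelta$ and variances $\bI$ and $\bPsi$. Stack $\hat\bmu_1-\bmu_1$, $\hat\bmu_0-\bmu_0$ and $\hat\bt-\bt$ into $\beps\in\mathbb R^{3q}$, and let
\[
\bS=\Var\,\beps,\qquad \hat\bS=\diag(\hat\bS_1,\hat\bS_0,\bV_t),\qquad Q(\bG)=\beps^\top\bG\beps-\tr(\bG\hat\bS).
\]
Write $\beps=\sum_i\bz_i$ as the sum of the independent centred contributions of the observations. Without Assumption B2, the external error counts as one contribution. With it, if $N_i$ is the size of the sample containing observation $i$, there is $1\le k_n=o(n)$ such that
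\begin{equation}\label{eq:z}
\|\Var\,\bz_i\|\lesssim N_i^{-1},\qquad \E\|\bz_i\|^4\lesssim q^2N_i^{-2},\qquad \E(\mathbf u^\top\bz_i)^4\lesssim k_n\|\mathbf u\|^4N_i^{-2}.
\end{equation}

\begin{lemma}\label{lem:quad}
Let $\bG$ be nonrandom and symmetric. Then $\E Q(\bG)=0$, and $\Var\,Q(\bG)\lesssim q\|\bG\|^2$ if either the last diagonal block of $\bG$ is zero or Assumption B2 holds. Under Assumption B2, both $\tr\{\bG(\hat\bS-\bS)\}$ and $\sum_i\bz_i^\top\bG\bz_i-\tr(\bG\bS)$ are $O_p(\|\bG\|q/\sqrt n)$.
\end{lemma}

\begin{proof}
Within stratum $y$, retaining only the relevant block of each $\bz_i$,
\begin{equation}\label{eq:Shat}
\hat\bS_y=\sum_i\bz_i\bz_i^\top-\frac1{n_y-1}\sum_{i\ne j}\bz_i\bz_j^\top .
\end{equation}
Thus $Q(\bG)$ equals $\sum_{i\ne j}c_{ij}\bz_i^\top\bG\bz_j$, with $1\le c_{ij}\le2$, plus the centred diagonal sum over the external contributions. The latter vanishes if the last diagonal block is zero. Terms belonging to different unordered pairs are uncorrelated, so the off-diagonal sum has variance at most a constant times $\tr(\bG\bS\bG\bS)\lesssim q\|\bG\|^2$. By (\ref{eq:z}), each diagonal sum has variance $\lesssim\|\bG\|^2q^2/n$. Together with $q=o(n)$ and (\ref{eq:Shat}), this proves all the claims.
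\end{proof}

\begin{lemma}\label{lem:pilot}
Under Assumptions B1 and B2, $\|\tilde\bSigma_y/n_y-\bS_y\|=o_p(1)$. Consequently there is an event $\mathcal E_n$, determined by the pilot samples and of probability tending to one, on which, uniformly in $s\in[0,1]$, $\bW(s)\asymp\bI$, the matrices $\bW(s)$, $\bB(s)$ and their derivatives are bounded, and
\[
\bW(s)=\bOmega(s)^{-1}+o(1),\qquad \tilde\bC(s)=\bC(s)+o(1).
\]
\end{lemma}

\begin{proof}
For independent copies $\bxi_1,\ldots,\bxi_m$ of an isotropic vector, Theorem~5.48 of \citet{vershynin} gives
\[
\E\Bigl\|m^{-1}\sum_i\bxi_i\bxi_i^\top-\bI\Bigr\|\le\max(x,x^2),\qquad x^2=Cm^{-1}\log(2q)\,\E\max_i\|\bxi_i\|^2 .
\]
Apply this to $\bSigma_y^{-1/2}(\bh-\bmu_y)$ with $m\asymp n/\log n$. Assumption B2 gives $x\to0$. Centring at the sample mean contributes $O_p(q/m)=o_p(1)$. The other claims follow by inverting and differentiating $\tilde\bOmega(s)$, which is quadratic in $s$.
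\end{proof}

The next lemma is proved by Lindeberg replacement, as in the invariance principle of \citet{mossel}.

\begin{lemma}\label{lem:clt}
Suppose that Assumptions B1 and B2 hold. Let $\bPhi_n=\sum_y\lambda_y(\hat\E_y-\E_y)\bphi$ for any $\bphi$ of fixed dimension with bounded fourth moments. Put $\bb=\Cov(\bg,\bPhi_n)$ and $\bR=\bPhi_n-\bb^\top\bg$. The bounded Lipschitz distance between the distribution of
\[
\bm\zeta=\bigl(\bT^\top\bg/v,\ \|\bT\|^2/v^2,\ \sqrt n\,\bR,\ \sqrt n\,\bb^\top\bg\bigr)
\]
and its distribution when $(\beps,\bPhi_n)$ is normal with the same covariance tends to zero. Consequently,
\[
\bigl(\bT^\top\bg/\|\bT\|,\ \sqrt n\,\bR\bigr)\approx N\{\mathbf 0,\diag(1,n\Var\,\bR)\}.
\]
Moreover, $v/\|\bT\|=O_p(1)$, and $\|\bT\|/v\to1$ in probability if $v\to\infty$.
\end{lemma}

\begin{proof}
Append to $\bz_i$ its contribution to $\sqrt n\,\bPhi_n$. The bounds (\ref{eq:z}) still hold, and they also hold for normal vectors with the same covariances. Note that $\|\bb\|\lesssim n^{-1/2}$, since $\bb^\top\bb\preceq\Var\,\bPhi_n$. By Lemma~\ref{lem:quad}, in both the original and the normal model each coordinate of $\bm\zeta$ is
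\[
c+\mathbf u^\top\sum_i\bz_i+\sum_{i\ne j}\bz_i^\top\bG\bz_j+o_p(1),\qquad |c|+\|\mathbf u\|\lesssim1,\quad\|\bG\|\lesssim q^{-1/2},
\]
with the same $c$, $\mathbf u$ and symmetric $\bG$.

Drop the remainder and replace the $\bz_i$ by normal vectors one at a time. At step $i$ each coordinate is affine in $\bz_i$, with coefficient $\mathbf u_i=\mathbf u+2\bG\sum_{j\ne i}\bz_j$ independent of $\bz_i$. Expanding the fourth power gives
\[
\E\Bigl\|\sum_{j\ne i}\bz_j\Bigr\|^4\le\sum_j\E\|\bz_j\|^4+3\Bigl(\sum_j\E\|\bz_j\|^2\Bigr)^2\lesssim q^2,
\]
so $\E\|\mathbf u_i\|^4\lesssim1$. For a test function with three bounded derivatives, the Taylor terms of order at most two have the same expectation before and after the replacement. The third-order terms sum to at most a constant times
\[
\sum_i\{\E(\mathbf u_i^\top\bz_i)^2\,\E(\mathbf u_i^\top\bz_i)^4\}^{1/2}\lesssim k_n^{1/2}\sum_iN_i^{-3/2}\lesssim(k_n/n)^{1/2}\to0 .
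\]
The vectors are tight, so the first claim follows.

In the normal model, $\bg\sim N(\mathbf 0,\bI)$ is independent of $(\bT,\bR)$. Hence $\bT^\top\bg/\|\bT\|$ is standard normal and independent of $\bR$. Also $\E\|\bT\|^2=v^2$ and $\Var\|\bT\|^2\lesssim v^2$, which gives $\|\bT\|/v\to1$ if $v\to\infty$. If $v$ is bounded, the first coordinate of $\bT$ has a bounded density, so $v/\|\bT\|=O_p(1)$. Passing to subsequences and applying the continuous mapping theorem transfers these statements to the original model.
\end{proof}

\subsection*{S2. Proofs of Propositions~\ref{prop:mc} and \ref{prop:rate}}

We have $\hat\pi_{\mathrm{MC}}-\pi=-\hat\bDelta^\top\bg/\|\hat\bDelta\|^2$. The numerator $\hat\bDelta^\top\bg$ and the denominator have means $\tr\,\bC$ and $\gamma^2+\tr\,\bD$. Their linear parts are $O_p(\gamma)$, and their centred quadratic parts are $O_p(\sqrt q)$ by Lemma~\ref{lem:quad}. This proves Proposition~\ref{prop:mc}.

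For Proposition~\ref{prop:rate}, rescale $\bW$ so that $\bW\asymp\bI$, and put $\beta=\bDelta^\top\bW\bDelta\asymp\gamma^2$. We may assume $\gamma>0$. Both $U_0(\pi;\bW)$ and $\hat\gamma^2(\bW)-\beta$ have the form $\mathbf u^\top\beps+Q(\bG)$, where $\|\mathbf u\|\lesssim\gamma$, $\|\bG\|\lesssim1$ and the last diagonal block of $\bG$ is zero. By Lemma~\ref{lem:quad}, their expected absolute values are $\lesssim v$. If $\hat\gamma^2(\bW)\ge\beta/2$, then $|\check\pi_{\bW}-\pi|\le2|U_0(\pi;\bW)|/\beta$. The complementary event has probability $\lesssim v/\beta$, and the error never exceeds one. Hence the expected error is $\lesssim\min(1,v/\gamma^2)$. \qed

\subsection*{S3. Proofs of Theorems~\ref{thm:main} and \ref{thm:robust} and Corollary~\ref{cor:ipw}}

\paragraph{The estimating function.} Condition on pilot samples in $\mathcal E_n$. Expanding the sample means about their expectations gives
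\begin{align}
U(s)&=(s-\pi)\bDelta^\top\bW(s)\bDelta-(s-\pi)^2\bDelta^\top\bB(s)\bDelta+r_1(s),\label{eq:U}\\
\hat\gamma^2\{\bW(s)\}&=\bDelta^\top\bW(s)\bDelta+r_2(s).\label{eq:slope}
\end{align}
Each $r_j(s)$ has the form $\mathbf u(s)^\top\beps+Q\{\bG(s)\}$, where $\|\mathbf u\|+\|\mathbf u'\|\lesssim\gamma$ and $\|\bG\|+\|\bG'\|\lesssim1$. By Lemma~\ref{lem:quad},
\begin{equation}\label{eq:r}
\E|r_j(s)|+\E|r_j'(s)|\lesssim v\qquad(0\le s\le1).
\end{equation}
At $s=\pi$, Lemma~\ref{lem:pilot} gives $\bW(\pi)=\bI+o(1)$ and $\bB(\pi)=\bC+o(1)$. By Lemma~\ref{lem:quad}, replacing them by $\bI$ and $\bC$ changes $U(\pi)$ by $o_p(v)$. What remains is $\bT^\top\bg-\tr\,\hat\bC(\pi)+\tr\{\bC\hat\bOmega(\pi)\}$. The two traces have the same mean, and their fluctuations are $O_p(q/\sqrt n)=o_p(v)$. Therefore, without any condition on $\gamma$,
\begin{equation}\label{eq:score}
U(\pi)=r_1(\pi)=\bT^\top\bg+o_p(v).
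\end{equation}

\paragraph{Proof of Theorem~\ref{thm:main}(i).} Proposition~\ref{prop:rate}, applied conditionally on the pilot samples, gives $\check\pi-\pi=O_p(\sigma)$. On the event $|\check\pi-\pi|\le H\sigma$, the difference $|r_j(\check\pi)-r_j(\pi)|$ is at most the integral of $|r_j'|$ over $[\pi-H\sigma,\pi+H\sigma]\cap[0,1]$. By (\ref{eq:r}), that integral has expectation $\lesssim H\sigma v=o(v)$. Thus $r_j(\check\pi)=r_j(\pi)+o_p(v)$.

Since $\bW(\check\pi)=\bI+o_p(1)$ and $v/\gamma^2=\sigma\to0$, equations (\ref{eq:U}), (\ref{eq:slope}) and (\ref{eq:score}) give
\[
\hat\gamma^2=\gamma^2\{1+o_p(1)\},\qquad U(\check\pi)=(\check\pi-\pi)\gamma^2+\bT^\top\bg+o_p(v).
\]
Substitution in (\ref{eq:pihat}) yields
\begin{equation}\label{eq:piexp}
\hat\pi-\pi=-\bT^\top\bg/\gamma^2+o_p(\sigma).
\end{equation}
As $v\ge\gamma\to\infty$, Lemma~\ref{lem:clt} gives the normal limit. Finally, $\bW(\check\pi)\tilde\bPsi(\check\pi)=\bPsi+o_p(1)$ and $\tr\,\bPsi\asymp q$, so $\hat\sigma/\sigma\to1$.

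\paragraph{The nuisance estimates.} Let $e=\|\hat p-p\|$, which is $o_p(1)$ under the hypotheses of either theorem. Consider the convex set of probability vectors with entries at least $1/(2K)$, and $s\in[0,1]$. There every $d_{am}$ is bounded away from zero. Hence the entries of $\mathbf F$ are bounded away from zero, and its derivatives of any fixed order are bounded. The function $\mathbf F$ is homogeneous of degree one in $p$, so Euler's identity and Taylor's formula give
\[
\Ecc\{\hat\bphi(O;s)\mid\bX\}=\nabla_p\mathbf F(\hat p,s)\,p=\mathbf F(\hat p,s)+\nabla_p\mathbf F(\hat p,s)(p-\hat p)=\mathbf F(p,s)+O(\|\hat p(\bX)-p(\bX)\|^2).
\]
The same argument applies to $\partial\mathbf F/\partial s$. Also $\Ecc\|\hat\bphi(\cdot;\pi)-\bphi\|^2\lesssim e^2$. Since $\hat p$ is independent of the main sample,
\begin{equation}\label{eq:rhoexp}
\hat\brho(\pi)-\brho(\pi)=\bPhi_n+O_p(n^{-1/2}e+e^2),\qquad \hat\brho'(\pi)=\brho'(\pi)+o_p(1),\qquad \sup_s\|\hat\brho''(s)\|\lesssim1 .
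\end{equation}

On $\mathcal E_n$, the Cauchy--Schwarz inequality bounds the norm of the pilot covariance of $\bh$ with any scalar function by a constant times $\sqrt n$ times the pilot standard deviation of that function. It follows that $\tilde\bGamma(s)$ and its derivative are uniformly $O(n^{-1/2})$. It also follows that replacing $\hat\bphi(\cdot;\pi)$ by $\bphi$ changes $\tilde\bGamma(\pi)$ by $O_p(n^{-1/2}e)$, because the two pilot samples are independent. With the bounded function $\bphi$, a second-moment calculation bounds the sampling error by $O_p\{n^{-1/2}(q\log n/n)^{1/2}\}$. Thus
\begin{equation}\label{eq:b}
\tilde\bb(\pi)-\bb=o_p(n^{-1/2}),\qquad \sup_s\{\|\tilde\bb(s)\|+\|\tilde\bb'(s)\|\}=O_p(n^{-1/2}).
\end{equation}
The same bounds, with the law of large numbers for the pilot variances of $\hat\bphi$, give $\tilde\bUps(\pi)=\bUps+o_p(n^{-1})$ and $\sup_s\|\tilde\bUps'(s)\|=O_p(n^{-1})$. Since $\tilde\bb(\pi)$ is independent of $\bg$ and $\Var\,\bg=\bI$,
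\begin{equation}\label{eq:bg}
\tilde\bb(\pi)^\top\bg=\bb^\top\bg+o_p(n^{-1/2}).
\end{equation}

\paragraph{Proof of Theorem~\ref{thm:main}(ii).} By (\ref{eq:rhoexp}), the first two terms of (\ref{eq:rhohat}) sum to
\[
\brho(\pi)+\bPhi_n+\brho'(\pi)(\hat\pi-\pi)+o_p(\sigma).
\]
For the third term, write $\hat\bg(\hat\pi)=\bg+\hat\bDelta(\hat\pi-\pi)$. Both $\|\bg\|$ and $\|\hat\bDelta-\bDelta\|$ are $O_p(\sqrt q)$, and $\|\bDelta\|\lesssim\sqrt n$. Hence (\ref{eq:b}) and (\ref{eq:bg}) give
\[
\tilde\bb(\check\pi)^\top\bg=\bb^\top\bg+o_p(n^{-1/2})+O_p\{\sigma(q/n)^{1/2}\},\qquad
\tilde\bb(\check\pi)^\top\hat\bDelta=\bb^\top\bDelta+o_p(1).
\]
With $\bR=\bPhi_n-\bb^\top\bg$, whose variance is $\bUps$, we obtain
\begin{equation}\label{eq:final}
\hat\brho_{\mathrm{DC}}-\brho(\pi)=\bR+\bkappa(\hat\pi-\pi)+o_p(\sigma).
\end{equation}
Equations (\ref{eq:piexp}) and (\ref{eq:final}) and Lemma~\ref{lem:clt} prove joint normality with variance (\ref{eq:V}). We have also shown that $\hat\bkappa=\bkappa+o_p(1)$ and $\tilde\bUps(\check\pi)=\bUps+o_p(n^{-1})$, so $\hat\bV-\bV=o_p(\sigma^2)$. The statement for log effects follows by Taylor expansion, as the entries of $\brho(\pi)$ are bounded away from zero. \qed

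\paragraph{Proof of Corollary~\ref{cor:ipw}.} Apply Lemma~\ref{lem:clt} with $\bphi^\circ$. In the normal model, given $(\bT,\bR)$, the pair $(\bT^\top\bg/v,\sqrt n\,\bb^\top\bg)$ is centred normal. Its variances are $1+o_p(1)$ and $n\bb^\top\bb$, and its covariance is
\[
\sqrt n\,\bb^\top\bT/v=\sqrt n\,\bb^\top\bDelta/v+o_p(1).
\]
By (\ref{eq:piexp}), $\hat\pi$ and $\bPhi_n$ are therefore jointly asymptotically normal. Their covariance $-\bb^\top\bDelta/\gamma^2$ is that of the linear approximation, while the variance of $\hat\pi$ is $\sigma^2=\gamma^{-2}+\tr(\bPsi)\gamma^{-4}$ instead of $\gamma^{-2}$. Substitution in (\ref{eq:ipw}) gives the result. \qed

\paragraph{Proof of Theorem~\ref{thm:robust}.} By Lemma~\ref{lem:pilot}, $\|\hat\bT(\pi)-\bT\|=o_p(\sqrt q)$, so $\hat\bT(\pi)^\top\bW(\pi)\hat\bT(\pi)=\|\bT\|^2+o_p(v^2)$. Equation (\ref{eq:score}) and $v/\|\bT\|=O_p(1)$ then give
\[
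Z_1(\pi)=\bT^\top\bg/\|\bT\|+o_p(1).
\]
Under the additional conditions, (\ref{eq:rhoexp}) and (\ref{eq:bg}) give $\brho^\ast(\pi)-\brho(\pi)=\bR+o_p(n^{-1/2})$. Hence $Z_2(\pi,\psi)=\mathbf a^\top\bR/(\mathbf a^\top\bUps\mathbf a)^{1/2}+o_p(1)$. Lemma~\ref{lem:clt} completes the proof. \qed

\subsection*{S4. Proof of Theorem~\ref{thm:lower}}

\paragraph{Reduction to two normal vectors.} Normalize so that $\bOmega(\pi_n)=\bI$, and define $\bC$, $\bPsi$, $\bg$ and $\bT$ at $\pi_n$ using all the observations. In $\mathcal G_n(r)$, the statistic $(\hat\bmu_1,\hat\bmu_0,\hat\bt)$ is sufficient. It is in one-to-one linear correspondence with $(\bg,\bT,\mathbf Z)$, where $\mathbf Z=\hat\bt-\mathbf A_1\bg-\mathbf A_2\bT$ is the residual from the regression of $\hat\bt$ on $(\bg,\bT)$. These three vectors are independent and normal, with fixed covariance matrices.

For small $u\ge0$ and $\bvt\in\mathbb R^q$, put $\mathbf M_u=(\bI+u\bC)^{-1}$ and choose the population with
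\[
\pi=\pi_n+u,\quad \bDelta=\mathbf M_u\bvt,\quad \bt=-u\mathbf A_1\bDelta+\mathbf A_2\bvt,\quad \bmu_0=\bt-\pi\bDelta,\quad\bmu_1=\bt+(1-\pi)\bDelta .
\]
Then $\mathbf Z$ has mean zero and is ancillary, and
\[
\bT\sim N(\bvt,\bPsi),\qquad \bg\sim N(-u\mathbf M_u\bvt,\bI).
\]
The strength of this population is $\|\bvt\|^2\{1+O(u)\}$.

Fix $a\in(1,2)$. Give $\bvt$ the prior $N(\mathbf 0,\tau^2\bPsi)$, where $\tau^2\tr\,\bPsi=a\gamma_n^2$, and let $w=\tau^2/(1+\tau^2)$. Since $\bPsi\asymp\bI$, the ratio $\|\bvt\|^2/(a\gamma_n^2)$ has mean one and variance $O(1/q)$. After integrating out $\bvt$, the distribution $N\{\mathbf 0,(1+\tau^2)\bPsi\}$ of $\bT$ does not depend on $u$. As $\bvt\mid\bT\sim N(w\bT,w\bPsi)$,
\begin{equation}\label{eq:cond}
\bg\mid\bT\sim N\bigl(-uw\mathbf M_u\bT,\ \bI+u^2w\mathbf M_u\bPsi\mathbf M_u\bigr).
\end{equation}
Define
\[
\mathcal I=w^2\E\|\bT\|^2=\frac{a^2\gamma_n^4}{a\gamma_n^2+\tr\,\bPsi}\le\frac{a^2}{\sigma_n^2},
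\]
and note that $w^2q\lesssim\mathcal I$. For positive semidefinite $\mathbf H$, the inequality $x-\log(1+x)\le x^2/2$ gives
\begin{equation}\label{eq:kl}
\mathrm{KL}\{N(\mathbf m,\bI+\mathbf H),N(\mathbf m',\bI)\}\le\tfrac12\|\mathbf m-\mathbf m'\|^2+\tfrac14\tr(\mathbf H^2).
\end{equation}

\paragraph{Part (i).} Take $a=3/2$. There is $q_0$, depending only on $K$, such that for $q\ge q_0$ and small $c$ the prior gives probability at least $19/20$ to $\mathcal G_n(r)$, both at $u=0$ and at $u=r$. By (\ref{eq:cond}) and (\ref{eq:kl}), the divergence between the two mixtures is $\lesssim r^2\mathcal I\lesssim c^2$. For $q<q_0$, use instead a fixed $\bvt$ with $\|\bvt\|^2=a\gamma_n^2$. The divergence is then $\lesssim r^2\gamma_n^2\lesssim c^2$, because $\min(1,\sigma_n)\lesssim1/\gamma_n$ for such $q$.

Choose $c$ so small that the total variation distance is at most $1/2$. Any estimator then errs by at least $r/2$ with probability at least $1/4$ under one of the two mixtures. Removing the prior mass outside $\mathcal G_n(r)$ leaves $1/5$.

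\paragraph{Part (ii).} By passing to subsequences, we may assume that $q\to\infty$ or that $q$ is bounded. Let $u$ be uniform on $[0,H\sigma_n]$, independently of $\bvt$.

Suppose first that $q\to\infty$. The prior probability of $\mathcal G_n(H\sigma_n)$ tends to one. Compare (\ref{eq:cond}) with the experiment in which $\bg\mid\bT\sim N(-uw\bT,\bI)$. By (\ref{eq:kl}) and $\|\mathbf M_u-\bI\|\lesssim u$, the divergence between them is
\[
\lesssim u^4(\mathcal I+w^2q)\lesssim H^4\sigma_n^2\to0,
\]
so their Bayes risks for a bounded loss differ by $o(1)$. In the second experiment, given $\bT$, the statistic $-\bT^\top\bg/(w\|\bT\|^2)$ is sufficient and is normal with mean $u$ and variance $(w^2\|\bT\|^2)^{-1}$. Since $w^2\|\bT\|^2/\mathcal I\to1$, this variance is at least $\sigma_n^2/a^3$ with probability tending to one.

If $q$ is bounded, fix $\bvt$ with $\|\bvt\|^2=a\gamma_n^2$ and compare with $\bg\sim N(-u\bvt,\bI)$. The divergence is $\lesssim u^4\gamma_n^2\to0$. The sufficient statistic has variance $1/(a\gamma_n^2)$, which is again at least $\sigma_n^2/a^3$ for large $n$.

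In both cases the limiting Bayes risk is at least that for estimating a mean uniform on $[0,H]$ from one normal observation of variance $a^{-3}$. By Anderson's lemma this risk tends to $\E\,\ell\{a^{-3/2}|N(0,1)|\}$ as $H\to\infty$; see \citet[Chapter~8]{vdv}. Letting $a\downarrow1$ proves the claim.

\paragraph{Part (iii).} The second derivative of $\psi_n$ is bounded by a constant depending only on $K$. Hence
\[
\{\psi_n(\pi_n+u)-\psi_n(\pi_n)\}/\psi_n'(\pi_n)=u+O(u^2).
\]
After decreasing $c$, the rescaled targets in part (i) differ by at least $r/2$. In part (ii) the remainder is $o(\sigma_n)$, and $\ell$ is uniformly continuous. Both arguments therefore apply.

\paragraph{Part (iv).} We return to the original coordinates. Here $q$ is fixed and $\gamma^2\asymp n$. By (\ref{eq:piexp}) and (\ref{eq:final}), $\hat\btheta$ is asymptotically linear, with leading terms
\begin{equation}\label{eq:lin}
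\hat\pi-\pi\simeq-\bDelta^\top\bOmega^{-1}\bg/\gamma^2,\qquad
\hat\brho_{\mathrm{DC}}-\brho(\pi)\simeq\bPhi_n-\bb^\top\bg-\bkappa\,\bDelta^\top\bOmega^{-1}\bg/\gamma^2 .
\end{equation}
Put $\bLambda=n\bV_t$ and write $\hat\bt=\bt+n^{-1/2}\bLambda^{1/2}\bm\eta$ with $\bm\eta$ standard normal. Consider the populations $(1+n^{-1/2}S)\,dP$, where $S$ is bounded with mean zero, together with a mean shift $\mathbf x$ of $\bm\eta$ such that $\E(\bh S)=\bLambda^{1/2}\mathbf x$. They satisfy Assumption A2 exactly. The experiments are locally asymptotically normal, with scores $\{S-\E(S\mid Y),\mathbf x\}$. These lie in the Hilbert space of pairs $(f,\mathbf w)$ with $\Ecc(f\mid Y)=0$ and squared norm $\Ecc f^2+\|\mathbf w\|^2$. We identify such a pair with the statistic $n^{-1/2}\sum_if(O_i)+\mathbf w^\top\bm\eta$.

Along these alternatives the derivative of the prevalence is $\dot\pi=\E(YS)$, and the mean of $\sqrt n\,\bg$ shifts by $-\dot\pi\bDelta$. By the homogeneity of $\mathbf F$, the shift of $\sqrt n\,\bPhi_n$ is the derivative of $\brho(s)$ with $s=\pi$ held fixed. Since $\bb^\top\bDelta+\bkappa=\brho'(\pi)$, the shift of (\ref{eq:lin}) equals the derivative of $\btheta$. Thus $\hat\btheta$ is regular.

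It remains to show that (\ref{eq:lin}) lies in the closed span of the scores. Let $(f,\mathbf w)$ be orthogonal to all of them. The linear functional $(S,\mathbf x)\mapsto\E(fS/\omega)+\mathbf w^\top\mathbf x$ vanishes on the kernel of $(S,\mathbf x)\mapsto\E(\bh S)-\bLambda^{1/2}\mathbf x$. It therefore equals $\mathbf c^\top\{\E(\bh S)-\bLambda^{1/2}\mathbf x\}$ for some $\mathbf c\in\mathbb R^q$. As $S$ and $\mathbf x$ are arbitrary and $\E(f/\omega)=0$,
\[
f=\omega\,\mathbf c^\top(\bh-\bt),\qquad \mathbf w=-\bLambda^{1/2}\mathbf c .
\]
The condition $\Ecc(f\mid Y)=0$ forces $\mathbf c^\top\bDelta=0$, and the associated statistic is $\sqrt n\,\mathbf c^\top\bg$. This is uncorrelated with both $\bPhi_n-\bb^\top\bg$ and $\bDelta^\top\bOmega^{-1}\bg$. Hence (\ref{eq:lin}) is the canonical gradient. The convolution theorem \citep[Theorem~3.11.2]{vdvw} states that the limit distribution of any regular estimator is the normal distribution with its variance, convolved with independent noise. That variance is $\lim n\bV$. \qed

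\begin{thebibliography}{99}\small

\bibitem[Angrist et~al.(1999)]{angrist} Angrist, J. D., Imbens, G. W. and Krueger, A. B. (1999). Jackknife instrumental variables estimation. \textit{Journal of Applied Econometrics} 14, 57--67.

\bibitem[Bekker(1994)]{bekker} Bekker, P. A. (1994). Alternative approximations to the distributions of instrumental variable estimators. \textit{Econometrica} 62, 657--681.

\bibitem[Chao and Swanson(2005)]{chao} Chao, J. C. and Swanson, N. R. (2005). Consistent estimation with a large number of weak instruments. \textit{Econometrica} 73, 1673--1692.

\bibitem[Chernozhukov et~al.(2018)]{chernozhukov} Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \textit{Econometrics Journal} 21, C1--C68.

\bibitem[Chioda and Jansson(2009)]{chioda} Chioda, L. and Jansson, M. (2009). Optimal invariant inference when the number of instruments is large. \textit{Econometric Theory} 25, 793--805.

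\bibitem[Hausman et~al.(2012)]{hausman} Hausman, J. A., Newey, W. K., Woutersen, T., Chao, J. C. and Swanson, N. R. (2012). Instrumental variable estimation with heteroskedasticity and many instruments. \textit{Quantitative Economics} 3, 211--255.

\bibitem[Hu et~al.(2022)]{hu} Hu, W., Wang, R., Li, W. and Miao, W. (2022). Semiparametric efficient fusion of individual data and summary statistics. arXiv:2210.00200.

\bibitem[Imai et~al.(2010)]{imai} Imai, K., Keele, L. and Yamamoto, T. (2010). Identification, inference and sensitivity analysis for causal mediation effects. \textit{Statistical Science} 25, 51--71.

\bibitem[Islam and Latif(2026)]{islam} Islam, T. and Latif, M. A. H. M. (2026). Three-stage weighting for causal and mediation analysis in case-control studies with unknown outcome prevalence. arXiv:2606.26543. Theorem numbers refer to the version with this title.

\bibitem[Kleibergen(2005)]{kleibergen} Kleibergen, F. (2005). Testing parameters in GMM without assuming that they are identified. \textit{Econometrica} 73, 1103--1123.

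\bibitem[Koles\'ar(2018)]{kolesar} Koles\'ar, M. (2018). Minimum distance approach to inference with many instruments. \textit{Journal of Econometrics} 204, 86--100.

\bibitem[Liu et~al.(2026)]{liu} Liu, Y., Koushik, A., Boileau, P., Jiang, C., M\'esidor, M., Waddingham, C., Talbot, D. and Schnitzer, M. E. (2026). Causal inference via propensity scores for case-control studies. arXiv:2608.20080.

\bibitem[Ma and Carroll(2016)]{ma} Ma, Y. and Carroll, R. J. (2016). Semiparametric estimation in the secondary analysis of case-control studies. \textit{Journal of the Royal Statistical Society, Series B} 78, 127--151.

\bibitem[Mikusheva and Sun(2022)]{mikusheva} Mikusheva, A. and Sun, L. (2022). Inference with many weak instruments. \textit{Review of Economic Studies} 89, 2663--2686.

\bibitem[Mossel et~al.(2010)]{mossel} Mossel, E., O'Donnell, R. and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: invariance and optimality. \textit{Annals of Mathematics} 171, 295--341.

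\bibitem[Newey and Windmeijer(2009)]{newey} Newey, W. K. and Windmeijer, F. (2009). Generalized method of moments with many weak moment conditions. \textit{Econometrica} 77, 687--719.

\bibitem[Prentice and Pyke(1979)]{prentice} Prentice, R. L. and Pyke, R. (1979). Logistic disease incidence models and case-control studies. \textit{Biometrika} 66, 403--411.

\bibitem[Quan et~al.(2024)]{quan} Quan, Z., Lin, Y., Chen, K. and Yu, W. (2024). Efficient semi-supervised inference for logistic regression under case-control studies. arXiv:2402.15365.

\bibitem[Shi et~al.(2024)]{shi} Shi, H., Liu, X., Zheng, M. and Yu, W. (2024). Statistical inference for case-control logistic regression via integrating external summary data. arXiv:2405.20655.

\bibitem[Sui et~al.(2026)]{sui} Sui, Z., Zhang, H., Xu, J. and Zeng, M. (2026). Retrospective causal attribution under case-control sampling. arXiv:2609.07721.

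\bibitem[Tchetgen Tchetgen and Shpitser(2012)]{tchetgen} Tchetgen Tchetgen, E. J. and Shpitser, I. (2012). Semiparametric theory for causal mediation analysis: efficiency bounds, multiple robustness and sensitivity analysis. \textit{Annals of Statistics} 40, 1816--1845.

\bibitem[van der Laan(2008)]{vdl} van der Laan, M. J. (2008). Estimation based on case-control designs with known prevalence probability. \textit{International Journal of Biostatistics} 4, Article 17.

\bibitem[van der Vaart(1998)]{vdv} van der Vaart, A. W. (1998). \textit{Asymptotic Statistics}. Cambridge University Press.

\bibitem[van der Vaart and Wellner(1996)]{vdvw} van der Vaart, A. W. and Wellner, J. A. (1996). \textit{Weak Convergence and Empirical Processes}. Springer.

\bibitem[VanderWeele(2013)]{vanderweele} VanderWeele, T. J. (2013). A three-way decomposition of a total effect into direct, indirect, and interactive effects. \textit{Epidemiology} 24, 224--232.

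\bibitem[Vershynin(2012)]{vershynin} Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In \textit{Compressed Sensing: Theory and Applications}, 210--268. Cambridge University Press.

\bibitem[Wang et~al.(2025)]{wang} Wang, R., Chan, K. C. G. and Ye, T. (2025). GMM with many weak moment conditions and nuisance parameters: general theory and applications to causal inference. arXiv preprint.

\bibitem[Ye et~al.(2021)]{ye} Ye, T., Shao, J. and Kang, H. (2021). Debiased inverse-variance weighted estimator in two-sample summary-data Mendelian randomization. \textit{Annals of Statistics} 49, 2079--2100.

\end{thebibliography}

\end{document}
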